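\documentclass[aps,preprint]{revtex4}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Ordinal factorization of complexity and the characterization of Tsallis entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Measure of complexity, factorization, Tsallis entropy, sign rank}

\begin{abstract}
Tops\o e showed that a complexity function with an analytic, strictly convex generator factorizes only if it belongs to a \textit{Tsallis entropy}. We reach this conclusion from a much weaker hypothesis, which involves only the sets of observer strategies that keep complexity below a given level. On a single alphabet with $n\geq3$ letters, some mapping of the strategies into $\mathbb R^n$ turns all these sets into traces of half-spaces if and only if the entropy is a Tsallis entropy. The mapping need not act letter by letter, or even be measurable. No lower dimension is possible, and the characterization fails for two letters. More generally, if the second derivative of the generator is an exponential polynomial of order $\rho$ in $\ln x$, the least dimension is exactly $\rho n$ for all large $n$. For every other analytic generator it is at least of order $n\log n$.
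\end{abstract}
\maketitle

\section{Complexity and its level sets}

The aim of this note is \textit{to find out how weak a separation between system and observer is still enough to single out Tsallis entropy.}

We use the game-theoretical framework of Tops\o e \cite{T04,T06}. Nature chooses a distribution $P$ and the physicist chooses a distribution $Q$. Both are here taken from the set $\Delta$ of strictly positive distributions on $n$ letters. A \textit{generator} is a strictly convex function $f$, continuous on $[0,\infty[$ and real analytic on $]0,\infty[$, with $f(0)=f(1)=0$ and $f'(1)=1$. It defines \textit{divergence}, \textit{entropy} and \textit{complexity} by
\begin{equation}
D(P\Vert Q)=\sum_i q_if\Big(\frac{p_i}{q_i}\Big),\quad S(P)=-\sum_if(p_i),\quad \Phi(P\Vert Q)=S(P)+D(P\Vert Q).\label{phi}
\end{equation}
The Tsallis entropies \cite{Tsallis} come from the generators
\begin{equation}
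f(x)=\frac{x^q-x}{q-1}\quad(q>0,\ q\neq1),\qquad f(x)=x\ln x\quad(q=1).\label{tsallis}
\end{equation}
The theorem of \cite{T06} says that these are the only generators for which
\begin{equation}
\Phi(P\Vert Q)=\sum_i\xi(p_i)\zeta(q_i)\label{exact}
\end{equation}
with an analytic escort function $\xi$ and an analytic surprise factor $\zeta$.

The closest later result is due to Amari \cite{Amari}: on positive measures, only the $\alpha$-divergences are both $f$-divergences and, after a letterwise change of coordinates, decomposable Bregman divergences. Jiao, Courtade, No, Venkat and Weissman \cite{Jiao} work on one fixed alphabet and drop decomposability. They allow no change of coordinates, and so obtain only the Kullback--Leibler divergence. Other routes to the power laws start from an interaction between truth and belief \cite{T08} or from a rule for product distributions \cite{Cruz}. Each of these results assumes a formula for the values of the divergence or the complexity.

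We shall look only at the strategies which the physicist finds acceptable at a given level. Say that $\Phi$ has an \textit{ordinal factorization of length $d$} if there is a map $\zeta:\Delta\to\mathbb R^d$ such that, for every $P\in\Delta$ and $h\in\mathbb R$, some $\xi\in\mathbb R^d$ and $c\in\mathbb R$ satisfy
\begin{equation}
\Phi(P\Vert Q)\leq h\iff\langle\xi,\zeta(Q)\rangle\leq c\qquad\text{for all }Q\in\Delta.\label{ordinal}
\end{equation}
Nothing is assumed about $\zeta$, or about the dependence of $\xi$ and $c$ on $P$ and $h$. Let $d_n(f)\leq\infty$ be the least possible length. Clearly \eqref{exact} gives $d_n(f)\leq n$. This remains so if the sum is passed through a continuous increasing function depending on $P$, as happens when the escort weights are normalized.

The number $d_n(f)$ is a linearization dimension in the sense of computational geometry \cite{AM}, and a variant of sign rank \cite{PS}. Nielsen and Nock \cite{NN} have used the linear structure of the $\alpha$-divergences in that setting. Our concern is with lower bounds.

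To see how much weaker \eqref{ordinal} is than an identity, take $f(x)=2x(x-1)/(x+1)$. Then $D=\sum_i2p_i(p_i-q_i)/(p_i+q_i)$. Because of the poles at $q_1=-p_1$, the functions $\Phi(P\Vert\cdot)$ span a space of infinite dimension, so $\Phi$ is not a finite sum of products of any kind. Yet $(\Phi-h)\prod_i(p_i+q_i)$ is affine in each $q_i$, whence $d_n(f)\leq2^n-1$.

The invariant of $f$ which governs $d_n(f)$ is defined as follows. Put $\delta=x\,d/dx$, let $\mathcal T$ be the span of $1,f',\delta f',\delta^2f',\dots$, and call $\rho=\dim\mathcal T-1$ the \textit{order} of $f$. By the theory of linear differential equations with constant coefficients, $\rho$ is finite exactly when
\begin{equation}
f''(x)=\sum_\nu x^{\alpha_\nu}\pi_\nu(\ln x),\label{exppoly}
\end{equation}
a finite sum with distinct complex $\alpha_\nu$ and non-zero polynomials $\pi_\nu$. In that case $\rho=\sum_\nu(1+\deg\pi_\nu)$. In view of the normalization of $f$, order $1$ means \eqref{tsallis}.

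Suppose that $\rho$ is finite. Then $\mathcal T$ is invariant under dilations and is spanned by $1$ and the functions $f'(\lambda x)$, $\lambda>0$. These are integrable at $0$. Therefore
\begin{equation}
\frac1x\notin\mathcal T,\qquad g(x):=\frac{f(x)}x=\int_0^1f'(\lambda x)\,d\lambda\in\mathcal T.\label{g}
\end{equation}
Take a basis $1,b_1,\dots,b_\rho$ of $\mathcal T$ with $b_l(1)=0$. Then $p(g(py)-g(p))=\sum_l\xi_l(p)b_l(y)$ for suitable $\xi_l$. With $\zeta_l(q)=b_l(1/q)$ we get
\begin{equation}
\Phi(P\Vert Q)=\sum_i\sum_{l=1}^\rho\xi_l(p_i)\zeta_l(q_i),\qquad\text{hence}\quad d_n(f)\leq\rho n.\label{upper}
\end{equation}

We shall prove that, for each $n\geq3$, length $n$ forces $\rho=1$, and that \eqref{upper} is optimal when $n$ is large in terms of $\rho$.

\section{Smoothing}

Let $n\geq3$ and let an ordinal factorization of length $d$ be given. In this auxiliary section we derive from it a local identity which can be differentiated. Gaining regularity by integration is a familiar device for functional equations, cf.\ J\'arai \cite{Jarai}.

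Write $\theta=(P,r)$ with $r>0$, and put $F(\theta,Q)=D(P\Vert Q)-r$. Use \eqref{ordinal} with $h=S(P)+r$, put $X(\theta)=(\xi,-c)$, and let $Z(Q)$ be the unit vector in the direction of $(\zeta(Q),1)$. Then, in $\mathbb R^{d+1}$,
\begin{equation}
F(\theta,Q)>0\iff\langle X(\theta),Z(Q)\rangle>0.\label{sign}
\end{equation}
Call $(\theta,Q)$ \textit{incident} if $F=0$. At such a pair $Q\neq P$, so both partial differentials of $F$ are non-zero. An incident pair is \textit{regular} if the ratios $x_i=p_i/q_i$ are distinct and all $f''(x_i)>0$. Regular pairs form an open dense subset of the incident pairs.

Increments of $\theta$ are written $w=(v,w_0)$. They form the $n$-dimensional space $E=T\times\mathbb R$, where $T=\{v:\sum_iv_i=0\}$. With $g_j(x)=x^{j-1}f^{(j)}(x)$, the homogeneous terms of the Taylor series of $F$ in $w$ are
\begin{equation}
\tau:=F_1=\sum_if'(x_i)v_i-w_0,\qquad F_j=\frac1{j!}\sum_ip_i^{1-j}g_j(x_i)v_i^j\quad(j\geq2).\label{taylor}
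\end{equation}
For fixed $\theta$, the linear form $\tau=\tau(Q)\in E^*$ has two properties.

(i) If $Q\neq Q'$, then $\tau(Q)$ and $\tau(Q')$ are linearly independent. Otherwise they are equal, so $f'(p_i/q_i)-f'(p_i/q_i')$ does not depend on $i$. All $q_i-q_i'$ then have the same sign, which is impossible.

(ii) At a regular pair, $d\tau$ is injective, by the infinitesimal form of the same argument. The derivatives of $\tau$ do not involve $w_0$. Hence $\tau$ and its derivatives along the $(n-2)$-dimensional level set $F(\theta,\cdot)=0$ span a hyperplane $\mathcal H(Q)$ of $E^*$.

A \textit{window} is a product $U\times V$ of non-empty open sets in which all incident pairs are regular, and in which every point of either factor is incident with some point of the other. Every neighbourhood of a regular pair contains a window. When we shrink one factor, we discard the points of the other which are no longer incident. We denote by $L_\theta\subset V$ and $L^Q\subset U$ the sets of points incident with $\theta$ and with $Q$.

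A \textit{frame} on a window is a pair of continuous fields $\mathcal M(\theta)$, $\mathcal N(Q)$ of subspaces of $\mathbb R^{d+1}$, each of constant dimension, such that
\begin{itemize}
\item $\mathcal M(\theta)\perp\mathcal N(Q)$ at all incident pairs;
\item $X(\theta)\in\mathcal M(\theta)$ on a dense subset of $U$, and $Z(Q)\in\mathcal N(Q)$ on a dense subset of $V$.
\end{itemize}
We shall use repeatedly that a lower semicontinuous field of subspaces is continuous on the relatively open set where its dimension is greatest.

\textit{Every window contains a window with a frame.} Let $\bar Z(Q)$ be the fibre over $Q$ of the closure of the graph of $Z$. For each rational closed ball $B$, the set $\{Q\in V:\bar Z(Q)\cap B\neq\emptyset\}$ is closed in $V$. Removing the boundaries of these sets leaves a residual set $\Omega\subset V$, at whose points $\bar Z$ is lower semicontinuous (this is the argument of Fort \cite{Fort}). Approaching $Q$ from both sides of $L_\theta$, we see from \eqref{sign} that
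\begin{equation}
\bar Z(Q)\perp X(\theta)\qquad\text{for }Q\in\Omega\cap L_\theta.\label{perp}
\end{equation}

Let $\Omega'$ consist of those $\theta\in U$ for which $\Omega\cap L_\theta$ is dense in $L_\theta$. We claim that $\Omega'\cap L^Q$ is dense in $L^Q$ for \textit{every} $Q\in V$. Consider the manifold
\[
J=\{(\theta,Q'):\theta\in L^Q,\ Q'\in L_\theta,\ Q'\neq Q\}.
\]
By (i), its projection to $V$ is a submersion, so the preimage of $\Omega$ is residual in $J$. Its projection to $L^Q$ is also a submersion. By the Kuratowski--Ulam theorem, applied in countably many product charts, the preimage is residual in the fibre $L_\theta\setminus\{Q\}$ for a residual set of $\theta\in L^Q$. Since $\dim L_\theta\geq1$, the claim follows. In particular, $\Omega'$ is dense in $U$.

For $\theta\in\Omega'$, take the span of all $\bar Z(Q)$ with $Q\in\Omega\cap L_\theta$. This field is lower semicontinuous on $\Omega'$. After shrinking $U$, its orthogonal complement $\mathcal M_0(\theta)$ is continuous on $\Omega'\cap U$. It contains $X(\theta)$ by \eqref{perp}.

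Next take the span of all $\mathcal M_0(\theta)$ with $\theta\in\Omega'\cap L^Q$. By the claim, this field is lower semicontinuous on all of $V$. After shrinking $V$, its complement $\mathcal N(Q)$ is continuous. It contains $Z(Q)$ for $Q\in\Omega$.

Finally, the span of all $\mathcal N(Q)$ with $Q\in L_\theta$ is lower semicontinuous on all of $U$. After one more shrinking, its complement $\mathcal M(\theta)$ is continuous, and it contains $\mathcal M_0(\theta)$ for $\theta\in\Omega'$. Thus $(\mathcal M,\mathcal N)$ is a frame.

\textit{Frames can be taken smooth.} We use two standard facts about the $L^2$ Sobolev spaces $H^s$, $s\geq0$. First, a smooth function of finitely many continuous $H^s_{\rm loc}$ functions lies in $H^s_{\rm loc}$ \cite{Taylor}. Secondly, let $\varphi(y,z)$ be smooth on an open subset of $\mathbb R^N\times\mathbb R^N$, with
\[
\det\begin{pmatrix}0&\varphi_z\\ \varphi_y&\varphi_{yz}\end{pmatrix}\neq0\quad\text{where }\varphi=0.
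\]
Then integration over the hypersurfaces $\varphi(y,\cdot)=0$, with a smooth compactly supported weight, is bounded from $H^s$ to $H^{s+(N-1)/2}$, locally uniformly in smooth parameters \cite{Hormander,Sogge}.

At a regular pair, choose linear coordinates on $E$ none of which lies in $\mathcal H(Q)$. If any one of them is held fixed, then by (ii) $F$ satisfies the determinant condition nearby, with $N=n-1\geq2$. Using two such slicings, we find that weighted integration over $L_\theta$ gains half a derivative in all the variables $\theta$. Integrating the transposed estimate over the slices, we find the same gain for weighted integration over $L^Q$. A partition of unity extends both statements to all smooth weights with compact support in a window.

Among the frames on windows inside a given window, choose one with $\dim\mathcal M+\dim\mathcal N$ maximal. Write $\Pi_{\mathcal M}$, $\Pi_{\mathcal N}$ for the orthogonal projections, and suppose that $\Pi_{\mathcal N}\in H^s_{\rm loc}$, as is true for $s=0$. Shrink $U$ so that the span of the $\mathcal N(Q)$, $Q\in L_\theta$, is continuous. By maximality, this span is $\mathcal M(\theta)^\perp$.

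Given $\theta_0$, choose finitely many $Q\in L_{\theta_0}$ whose spaces $\mathcal N(Q)$ span $\mathcal M(\theta_0)^\perp$, and a weight $\omega\geq0$ which is positive at the corresponding pairs. The matrix
\[
\int_{L_\theta}\omega(\theta,Q)\,\Pi_{\mathcal N}(Q)\,dQ
\]
is continuous, positive semidefinite and of class $H^{s+1/2}$. Its kernel contains $\mathcal M(\theta)$, with equality at $\theta_0$ and hence nearby. So $\Pi_{\mathcal M}$ is a spectral projection which depends smoothly on this matrix, and $\Pi_{\mathcal M}\in H^{s+1/2}_{\rm loc}$. The roles of the two fields can be exchanged. After finitely many steps, Sobolev's embedding gives a window on which both fields have any prescribed finite number of continuous derivatives.

\textit{Frames are non-degenerate.} Suppose that $d_\theta\langle\hat X,\hat Z\rangle$ vanished at all incident pairs, for all columns $\hat X$ of $\Pi_{\mathcal M}$ and $\hat Z$ of $\Pi_{\mathcal N}$. Adjoining to $\mathcal M$ the first derivatives of the columns of $\Pi_{\mathcal M}$ would then give a frame on a smaller window. By maximality nothing is added, so $\mathcal M$ is constant on a still smaller window. There $\mathcal M(\theta)\perp\mathcal N(Q)$ for all pairs, incident or not. This contradicts \eqref{sign}, by the density condition in the definition of a frame.

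So, for some choice of columns, $\langle\hat X,\hat Z\rangle$ vanishes where $F$ does and has non-zero differential at some regular pair $(\theta,Q_0)$. Near this pair,
\[
\langle\hat X,\hat Z\rangle=uF,\qquad u\neq0,
\]
with $u$ as many times differentiable as we wish. Dividing $\hat Z$ by $u(\theta,\cdot)$, we may assume that $u(\theta+w,Q)=1+u_1+u_2+\cdots$, where $u_a$ is a form of degree $a$ in $w$. On the level set of $\theta$, the vector $\hat Z$ is orthogonal to $\hat X(\theta)\neq0$, so its components span a space $W$ of dimension at most $d$. Expansion in $w$ now gives the following.

\begin{lemma}\label{smooth}
Let $n\geq3$, $m\geq1$ and $d_n(f)\leq d<\infty$. A dense set of regular pairs $(\theta,Q_0)$ has the following property. On a small connected neighbourhood $L$ of $Q_0$ in the level set $F(\theta,\cdot)=0$, there are a space $W$ of functions with $\dim W\leq d$, and forms $u_1,\dots,u_m$ on $E$ of degrees $1,\dots,m$ with coefficients in $\mathcal C^{m+1}(L)$, such that $W$ contains all coefficients of the forms
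\begin{equation}
K_j=F_j+u_1F_{j-1}+\dots+u_{j-1}F_1,\qquad1\leq j\leq m+1.\label{K}
\end{equation}
\end{lemma}

We always take $L$ so small that all its points form regular pairs with $\theta$.

\section{Factorization with one term per letter}

Assume that $n\geq3$ and $d_n(f)\leq n$. We shall identify $f$ by studying small level sets. Put $q_i=p_i(1+s_i)$ and, with $x=1/(1+s)$,
\[
G(s)=(1+s)f(x)+s,\qquad t(s)=f'(x)-1,\qquad\psi(s)=xf''(x).
\]
Then $\sum_ip_is_i=0$, $D=\sum_ip_iG(s_i)$, and
\begin{equation}
(1+s)G'=G-t,\qquad(1+s)t'=-\psi.\label{ode}
\end{equation}
The function $G$ is analytic and strictly convex, with $G(0)=G'(0)=0$. So there are $c_0>0$ and an integer $l\geq1$ with
\[
G\sim c_0s^{2l},\qquad t\sim-2lc_0s^{2l-1},\qquad\psi\sim2l(2l-1)c_0s^{2l-2}\qquad(s\to0).
\]
Write $t_i=t(s_i)$, and let $\mathbf t\in T^*$ be the functional $v\mapsto\sum_it_iv_i$.

Fix $P^*\in\Delta$. Let $\theta=(P,r)$ run through a sequence supplied by Lemma~\ref{smooth}, with $m=1$, $P\to P^*$ and $r=c_0\varepsilon^{2l}\to0$. Eventually the full level set $D(P\Vert\cdot)=r$ bounds a compact convex body in $\Delta$, so it is a connected analytic manifold. In the variables $\sigma_i=s_i/\varepsilon$ it converges to
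\[
\Sigma=\Big\{\sigma:\sum_ip_i^*\sigma_i=0,\ \sum_ip_i^*\sigma_i^{2l}=1\Big\}.
\]
At the same time $\mathbf t/(-2lc_0\varepsilon^{2l-1})$ converges to the non-zero functional $y=y(\sigma)\in T^*$ with coefficients $y_i=\sigma_i^{2l-1}$.

The set $y(\Sigma)$ meets every ray from the origin of $T^*$. Indeed, if $\eta\in\mathbb R^n$ is non-constant and $\sigma$ maximizes $\sum_ip_i^*\eta_i\sigma_i$ on $\Sigma$, then $\eta_i=\mu y_i+\lambda$ with $\mu>0$, by Lagrange's rule. In particular, $y(\Sigma)$ lies in no affine hyperplane.

It follows that, far out in the sequence, the $n$ coefficients of $\tau=K_1$ are linearly independent on the level set, and by analyticity also on $L$. Therefore $d_n(f)=n$, and $W$ consists of the affine functions of $\mathbf t$.

By \eqref{K}, $F_2(w)=K_2(w)$ for $w=(v,\mathbf t(v))$. Both sides are now analytic in $Q$, so this identity extends from $L$ to the full level set. In particular,
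\begin{equation}
\sum_i\frac{\psi(s_i)v_i^2}{p_i}=A(v)+B(\mathbf t,v)\qquad\text{whenever }v\in T,\ \mathbf t(v)=0.\label{AB}
\end{equation}
Here $A$ and $B$ are quadratic in $v$, $B$ is linear in its first argument, and their coefficients depend on $\theta$ only.

Suppose now that $f$ is not of the form \eqref{tsallis}. Then $1,t,\psi$ are linearly independent. We can therefore write
\[
\psi=\alpha+\beta t+\chi,\qquad\chi(s)\sim\gamma s^k,\quad\gamma\neq0,\quad k\geq2.
\]
For $l=1$ we choose $\alpha,\beta$ to remove the first two Taylor terms. For $l\geq2$ we take $\alpha=\beta=0$ and $k=2l-2$. By \eqref{ode}, the function $e=t+\alpha s-(\beta+1)G$ satisfies $(1+s)e'=e-\chi$ and $e(0)=0$. So $e=O(s^{k+1})$, and on the level set
\[
\bar t:=\sum_ip_it_i=(\beta+1)r+O(\varepsilon^{k+1}).
\]
Hence
\[
\psi(s_i)=\alpha+\beta(\beta+1)r+\beta(t_i-\bar t)+\gamma\varepsilon^k\sigma_i^k+O(\varepsilon^{k+1}).
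\]
Since $t_i-\bar t$ is a linear function of $\mathbf t$, the first three terms can be absorbed in $A$ and $B$. After division by $\gamma\varepsilon^k$, \eqref{AB} becomes
\begin{equation}
\sum_i\frac{\sigma_i^kv_i^2}{p_i}+O(\varepsilon|v|^2)=A_\varepsilon(v)+B_\varepsilon(y_\varepsilon,v)\qquad\text{whenever }y_\varepsilon(v)=0,\label{ABe}
\end{equation}
where $y_\varepsilon$ is the rescaled $\mathbf t$. Every pair $(\sigma,v)$ with $\sigma\in\Sigma$ and $y(v)=0$ is a limit of pairs allowed in \eqref{ABe}.

Call $B$ trivial if $B(y,v)=0$ for all $y\in T^*$ and $v\in\ker y$. We may take $B_\varepsilon$ in a fixed complement of the trivial forms. Then $(A_\varepsilon,B_\varepsilon)$ is bounded. If it were not, division by its norm would give a non-zero limit $(A,B)$ with $A(v)+B(y,v)=0$ for $y\in y(\Sigma)$ and $v\in\ker y$. Replacing $\sigma$ by $-\sigma$ shows that the two terms vanish separately. Since $y(\Sigma)$ meets every ray, $B$ is trivial, hence zero. Since $\dim T\geq2$, every $v$ lies in some such kernel, so also $A=0$, a contradiction.

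We may thus pass to the limit along a subsequence. Writing $p_i$ for $p_i^*$ from now on, we get
\begin{equation}
\sum_i\frac{\sigma_i^kv_i^2}{p_i}=A(v)+B(y,v)\qquad\text{for }\sigma\in\Sigma,\ v\in\ker y.\label{limit}
\end{equation}
By parity, the left side equals $A(v)$ if $k$ is even and $B(y,v)$ if $k$ is odd. The distribution $P^*$ is still at our disposal.

Let $\sigma$ be supported on the first three letters, and take
\[
v=(y_2-y_3,\ y_3-y_1,\ y_1-y_2,\ 0,\dots,0).
\]
Then $H=\sum_i\sigma_i^kv_i^2/p_i$ and $N=\sum_ip_i\sigma_i^{2l}$ are homogeneous polynomials on the plane $p_1\sigma_1+p_2\sigma_2+p_3\sigma_3=0$.

\textit{The case $l=1$.} Homogenizing \eqref{limit} gives $H=N^{k/2}A(v)$ for even $k$, and $H=N^{(k-1)/2}B(y,v)$ for odd $k$. So $H$ vanishes at the complex zeros of $N$. Choose $p_1:p_2:p_3=2:2:1$. The point
\[
\sigma=(1+\mathrm i\sqrt5,\ 1-\mathrm i\sqrt5,\ -4)
\]
lies in the complexified plane and is a zero of $N$. There $v=-\frac{\mathrm i\sqrt5}2(2\sigma_1,2\sigma_2,\sigma_3)$, so $H$ is a non-zero multiple of $2\sigma_1^{k+2}+2\sigma_2^{k+2}+\sigma_3^{k+2}$. This number is not zero, because $4\cdot6^{(k+2)/2}<4^{k+2}$ for $k\geq2$. We have a contradiction.

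\textit{The case $l\geq2$.} Now $k=2l-2$, so $H\not\equiv0$, and \eqref{limit} gives $H^l=N^{l-1}A(v)^l$. The multiplicity of every complex linear factor of $N$ is therefore divisible by $l$. At a multiple zero $\sigma\neq0$, the differential of $N$ vanishes on the plane. This means that $\sigma_1^{2l-1}=\sigma_2^{2l-1}=\sigma_3^{2l-1}$, so the three $\sigma_i$ have equal moduli. If we choose $p_3>p_1+p_2$, this contradicts $\sum_ip_i\sigma_i=0$.

Together with \eqref{upper}, this establishes our first result.

\begin{theorem}\label{one}
Let $f$ be a generator, analytic on $]0,\infty[$ as throughout, and fix $n\geq3$. Then $d_n(f)\geq n$. The complexity function \eqref{phi} has an ordinal factorization of length $n$ if and only if $f$ is one of the Tsallis generators \eqref{tsallis}.
\end{theorem}

The restriction on $n$ is necessary. For two letters the acceptable values of $q_1$ form an interval, so $\zeta(Q)=(q_1,q_1^2)$ works for every generator. Theorem~\ref{one} contains the theorem of \cite{T06} for every alphabet with at least three letters. An infinite alphabet is reduced to $n=3$ by giving $P$ and $Q$ the same fixed values outside three letters.

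\section{Factorization with several terms per letter}

For longer factorizations we must control the unknown forms $u_a$ in \eqref{K}. The \textit{rank} of a family of forms depending on $Q\in L$ is the dimension of their span. It equals the dimension of the span of their coefficients, and it is subadditive and submultiplicative. We first show that multiplication by $\tau$ increases a small rank by a factor of about $n$. This is akin to Huang's lemma \cite{Huang}, and restriction to hyperplanes is used for related bounds by Gao and Ng \cite{GN}.

Let $C\geq1$ be an integer and $n\geq10C^2$. Let $u$ be a $\mathcal C^{a+1}$ family of forms of degree $a\geq1$, and suppose that the span $\mathcal K$ of the forms $\tau u$ has dimension at most $Cn$. Call $(Q_1,\dots,Q_s)\in L^s$ \textit{free} if the $\tau(Q_j)$ are linearly independent and the restrictions of the $u(Q_j)$ to $Y=\bigcap_j\ker\tau(Q_j)$ are linearly independent. Let $\mathcal U$ be the span of these restrictions. Freeness is an open condition and passes to subtuples. The empty tuple is free.

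\textit{Free tuples have length at most $C$.} Differentiate $\tau u$ at $Q_j$ and restrict to $Y$. By (ii), $\mathcal K|_Y$ contains $\ell\,u(Q_j)|_Y$ for all $\ell$ in a subspace of $Y^*$ of codimension at most $1$. The space $\mathcal U$ has $s$ distinct leading monomials, and two of them have at most one common multiple of degree $a+1$. Hence
\[
Cn\geq\dim(Y^*\mathcal U)-s\geq s(n-s)-\binom s2-s.
\]
This is false for $s=C+1$.

\textit{For a free tuple of greatest length $s$, we have $u(Q)|_Y\in\mathcal U$ for all $Q\in L$.} In this step all forms are restricted to $Y$. The linear forms which divide a non-zero member of $\mathcal U$, together with $0$, form a closed semialgebraic set of dimension at most $s$. The differential of $Q\mapsto\tau(Q)|_Y$ has rank at least $n-2-s>s$. So $\tau(Q)$ avoids that set for $Q$ in an open dense set $L'\subset L$.

For such $Q$, restriction to $Y\cap\ker\tau(Q)$ is injective on $\mathcal U$. Since the tuple cannot be extended by $Q$, there is a unique decomposition
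\[
u(Q)=u^\circ(Q)+\tau(Q)u'(Q),\qquad u^\circ(Q)\in\mathcal U,
\]
and its terms are of class $\mathcal C^{a+1}$ on $L'$. The forms $\tau^2u'$ lie in $\mathcal K|_Y+Y^*\mathcal U$, so this family has rank at most $2Cn$.

Suppose that $u'\not\equiv0$. Write $\tau^2u'=\tau^bu''$ on $L'$ with $b$ as large as possible. Then $2\leq b\leq a+1$, and at some point $Q$ the form $u''$ is not divisible by $\tau$. Differentiate $b$ times along curves through $Q$ and restrict to $Y\cap\ker\tau(Q)$. We obtain $\ell^bu''(Q)$ for all $\ell$ in a space of dimension at least $n-s-2$. These forms span a space of dimension at least $\binom{n-s-1}2>2Cn$, a contradiction. So $u'=0$, and the assertion extends from $L'$ to $L$ by continuity.

\textit{The restriction to $Y$ can be removed.} Choose independent vectors $w^0,\dots,w^s\in Y$ whose span contains none of the $s$ lines $\mathcal H(Q_j)^\perp$. This is possible because $\dim Y\geq s+2$. The map $Q\mapsto(\tau(Q)(w^\mu))_\mu$ is then a submersion at each $Q_j$. By the implicit function theorem, every nearby tuple of vectors lies in the space $Y$ of a nearby free tuple.

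By the previous step, for any $Q_0',\dots,Q_s'\in L$ the determinant of the matrix $(u(Q'_\nu)(w^\mu))$ therefore vanishes for an open set of tuples $(w^\mu)\in E^{s+1}$. Being a polynomial, it vanishes identically. So any $s+1$ of the forms $u(Q)$ are linearly dependent, and we have shown:

\begin{lemma}\label{division}
Let $C\geq1$ be an integer, $n\geq10C^2$, and let $u$ be a $\mathcal C^{a+1}$ family of forms of degree $a\geq1$ on $L$. If $\tau u$ has rank at most $Cn$, then $u$ has rank at most $C$.
\end{lemma}

Now let $m\geq1$, $\rho\geq m$, $C=2^m(m+1)$ and $n\geq10C^2$. Assume that $d_n(f)<mn$, and take $L$, $W$ and $u_1,\dots,u_m$ from Lemma~\ref{smooth}, with $\dim W<mn$. We shall reach a contradiction by comparing $W$ with a space of additive functions.

\textit{Additive functions.} Since $g_1=f'$ and $g_{j+1}=(\delta-j+1)g_j$, the span $\mathcal T'$ of $1,g_1,\dots,g_{m+1}$ has dimension $1+\min(\rho,m+1)$. Let $\mathcal A$ be the space of functions on $L$ of the form $\sum_ia_i(x_i)$ with $a_i\in\mathcal T'$. It contains the coefficients of $F_1,\dots,F_{m+1}$.

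The partial derivatives $\partial D/\partial q_i=f(x_i)-x_if'(x_i)$ are distinct on $L$, so any $n-2$ of the $q_i$ are local coordinates. If $\sum_ia_i(x_i)$ is constant on $L$, then at each point there are multipliers $\lambda,\mu$ with
\[
\frac{d}{dq_i}a_i\Big(\frac{p_i}{q_i}\Big)=\lambda+\mu\frac{\partial D}{\partial q_i}\qquad\text{for all }i.
\]
They are determined by $(q_1,q_2)$ and also by $(q_3,q_4)$, so they are constant. By integration and analyticity, $a_i(x)=p_i(\lambda+\mu f(x))/x+\text{const}$. Modulo constants, the relations thus form a space of dimension at most two. If $\rho=m$, then $\mathcal T'=\mathcal T$, and \eqref{g} forces $\lambda=0$. Hence
\begin{equation}
\dim\mathcal A\geq(m+1)n-1\ \text{ if }\rho>m,\qquad\dim\mathcal A\geq mn\ \text{ if }\rho=m.\label{dimA}
\end{equation}

\textit{The space $W$ contains most of $\mathcal A$.} By \eqref{K},
\begin{equation}
\tau u_a=K_{a+1}-F_{a+1}-\sum_{b=1}^{a-1}u_bF_{a+1-b}.\label{rec}
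\end{equation}
Each $K_j$ has rank at most $mn$ and each $F_j$ has rank at most $n$. By Lemma~\ref{division} and induction, $u_a$ has rank at most $2^{a-1}(m+1)$. So all the forms $u_a(Q)$, with $a\leq m$ and $Q\in L$, are spanned by at most $C-1$ forms of positive degree.

Their common complex zero set has an irreducible component $\mathcal V$ of dimension at least $n-C+1$. At least $n-C$ of the coordinates $v_i$ are algebraically independent on $\mathcal V$. For each $j\geq1$, the vectors $(v_i^j)_i$ with $w\in\mathcal V$ therefore span a subspace of $\mathbb C^n$ of codimension at most $C$.

For $w\in\mathcal V$, the function $F_j(w)=K_j(w)$ lies in the complexification of $W$. Also $1\in W$. By \eqref{taylor}, $W$ thus contains a subspace of codimension at most $C$ in the span of $g_j(x_1),\dots,g_j(x_n)$, for each $j\leq m+1$. Consequently
\begin{equation}
\dim(\mathcal A\cap W)\geq\dim\mathcal A-(m+1)C.\label{most}
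\end{equation}
If $\rho>m$, then \eqref{dimA} and \eqref{most} already give $\dim W\geq mn$, a contradiction. So $\rho=m$. Then $\dim W<\dim\mathcal A$, and \eqref{most} yields
\begin{equation}
\dim\big((W+\mathcal A)/\mathcal A\big)\leq(m+1)C.\label{excess}
\end{equation}

\textit{The forms $u_a$ do not depend on $Q$.} Suppose that this is known for $u_1,\dots,u_{a-1}$. By \eqref{rec}, the coefficients of $\tau u_a$ then lie in $W+\mathcal A$. Fix $w^*\in E$ and put $b(Q)=u_a(Q)(w^*)$.

Under at most $C$ linear conditions on $w$, every form $u_a(Q)$ has derivative zero at $w^*$ in the direction $w$. Differentiating $\tau u_a$ at $w^*$ in such a direction gives $b\,\tau(w)\in W+\mathcal A$. By \eqref{excess}, we have $b\,\tau(w)\in\mathcal A$ for all $w$ in a subspace $E'$ of codimension at most $(m+2)C$.

Varying only three of the $q_i$ gives a curve in $L$, and the tangents of these curves span the tangent space. Two such curves with disjoint triples of letters combine to a surface in $L$. On this surface, the mixed derivative $\partial\partial'$ with respect to the two curve parameters annihilates $\mathcal A$.

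Suppose that $\partial b\neq0$ at some point, for some triple. Let $w\in E'$ satisfy the two further conditions $\tau(w)=\partial\tau(w)=0$ at that point. For every disjoint triple we get there, since $\tau(w)\in\mathcal A$,
\[
0=\partial\partial'\big(b\,\tau(w)\big)=\partial b\cdot\partial'\tau(w).
\]
The directions $\partial'$ span a space of dimension $n-5$, and $d\tau$ is injective. This confines $w$ to a space of dimension $5$, although $w$ ranges over a space of dimension at least $n-(m+2)C-2>5$. So $b$ is constant. As $w^*$ was arbitrary, $u_a$ does not depend on $Q$.

\textit{The space $W$ contains all of $\mathcal A$.} It now follows from \eqref{K}, by induction, that $W$ contains the coefficients of $F_1,\dots,F_{m+1}$. Those of $F_1$ give $1$ and all differences $f'(x_i)-f'(x_{i'})$. For $j\geq2$, the powers $v_1^j,\dots,v_n^j$ are linearly independent on $T$, as one sees by restricting to three letters. So $W$ contains every $g_j(x_i)$ with $2\leq j\leq m+1$.

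The functions $g_2,\dots,g_{m+1}$ span $\delta\mathcal T$, which contains $\delta g$ by \eqref{g}. Since $f'=g+\delta g$, and $\sum_ip_ig(x_i)=r$ on $L$, we get
\[
\sum_ip_if'(x_i)=r+\sum_ip_i(\delta g)(x_i)\in W.
\]
Thus every $f'(x_i)$ lies in $W$, and $\mathcal A\subset W$. By \eqref{dimA}, this contradicts $\dim W<mn$.

In combination with \eqref{upper}, we have obtained our second result.

\begin{theorem}\label{two}
Let $f$ be a generator of order $\rho\leq\infty$, and let $m$ be an integer with $1\leq m\leq\rho$. If $n\geq10\cdot4^m(m+1)^2$, then $d_n(f)\geq mn$. Consequently, if $f''$ has the form \eqref{exppoly}, then
\[
d_n(f)=\rho n\qquad\text{for all }n\geq10\cdot4^\rho(\rho+1)^2.
\]
For every other generator, $d_n(f)\geq(\frac12-o(1))\,n\log_2n$ as $n\to\infty$.
\end{theorem}

\section{Conclusions}

Among analytic generators, Tsallis entropy can be recognized from the physicist's sets of acceptable strategies alone, and three letters suffice. Neither the sum form in \eqref{exact} nor any regularity of the escort function and the surprise factor has to be postulated.

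The Tsallis family is also the first level of a hierarchy. On one alphabet which is large enough in terms of $m$, any ordinal factorization of length less than $(m+1)n$ forces $\rho\leq m$. It therefore forces the exact factorization \eqref{upper}, with at most $m$ terms per letter, on all finite alphabets. For example, the two-parameter generators $(x^{1+\beta}-x^{1+\alpha})/(\beta-\alpha)$ of \cite{T04}, with $-1<\alpha<0<\beta$, have $d_n(f)=2n$ for $n\geq1440$.

We have not determined the best threshold for $n$ in Theorem~\ref{two}. It must tend to infinity with $m$, since the rational generator of the first section has infinite order and finite $d_n(f)$. It also remains to be found which other generators of infinite order have finite $d_n(f)$, and whether the analyticity of $f$ can be dropped.

\end{document}
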